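# Max-Min SIR under Multiple Power Constraints - A Short Linear Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Quek and Tan expressed the max-min weighted SIR under several weighted-sum power constraints, and a power vector attaining it, through the Perron root and vector of one of finitely many matrices. Their proof rests on nonlinear Perron-Frobenius theory, as does the shortest later proof known to us. This note proves the theorem in a few lines from the fact that a nonnegative matrix has a nonnegative eigenvector for its spectral radius. We assume positive noise and direct gains, nonnegative weights, and either that every stream enters some constraint or that the interference matrix is irreducible. First, we rewrite each power constraint using a left Perron vector. Next, we apply the resulting identity twice, once for feasibility and once for optimality. Finally, under the same assumptions, we recover the equality of the uplink and downlink optimal values and the geometric convergence of the coordinated power control algorithm, with an explicit rate.**

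## I. Introduction

This note concerns the maximization of the smallest weighted signal-to-interference-plus-noise ratio (SIR) in a network with $J$ weighted-sum power constraints, such as one per base station. The main theorem of Cai, Quek and Tan [1, Theorem 2] (see also [2]) attaches a nonnegative matrix $\mathbf B_j$ to each constraint. It states that the optimal value is the reciprocal of the largest of their spectral radii, and that a scaled Perron vector of the corresponding matrix is optimal.

The formula has been derived in several ways. For sum constraints on subsets of users, Mahdavi-Doost, Ebrahimi and Khandani [3] found the value by Cramer's rule and determinant manipulations. For such constraints and irreducible gains, Stańczak *et al.* [4] identified the power vector, after proving that the optimizer is unique and equalizes the weighted SIRs. The proof in [1] passes to the conditional eigenvalue problem $\lambda\mathbf p=\mathbf A\mathbf p+\mathbf b$, $\|\mathbf p\|=1$, and quotes its solution from Blondel, Ninove and Van Dooren [5].

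The shortest earlier proof that we know is that of Miretti *et al.* [6, Propositions 1-4]. It reduces the problem to one with equal SIRs and encodes the constraints in a monotone norm. It then quotes Nuzman [7] for the existence, uniqueness and optimality of a conditional eigenvector, and identifies the eigenvalue by linear Perron-Frobenius theory. The nonlinear viewpoint is developed further in [8].

All of these proofs first establish the structure of an unknown optimizer and then identify it. We instead verify the claimed answer directly. The $J$ left Perron vectors certify that it is feasible, and one of them certifies that nothing is better. The reduction to equal SIRs, the norm and the nonlinear eigenvalue theorem all become unnecessary. What remains is the existence of linear Perron vectors, which is already needed to state the theorem.

Section II fixes the model. In Section III, we derive an identity for one constraint. In Section IV, we use it to prove the main theorem, and then deduce duality and convergence. Section V gives three small examples. The proof of the main theorem is entirely in the body of the note, and the proofs of its consequences are in the Appendix.

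Our notation is as follows. Vectors and matrices are in boldface. Inequalities between them, including strict ones, hold in every component. The spectral radius is $\rho(\cdot)$, and $\mathbf 1$ is the all-ones vector. A right (left) Perron vector of a nonnegative square matrix $\mathbf B$ is any nonzero nonnegative right (left) eigenvector for $\rho(\mathbf B)$. Both always exist [9, Theorem 8.3.1], and they are positive if $\mathbf B$ is irreducible [9, Theorem 8.4.4].

## II. System Model

As in [1], there are $L$ streams with fixed beamformers. Stream $l$ has power $p_l$, direct gain $G_{ll}>0$, noise power $n_l>0$ and priority $\beta_l>0$. The cross gains form a matrix $\mathbf F\ge\mathbf 0$, and

$$\mathsf{SIR}_l(\mathbf p)=\frac{G_{ll}\,p_l}{(\mathbf F\mathbf p+\mathbf n)_l}.\tag{1}$$

The constraints are $\mathbf w_j^{\mathsf T}\mathbf p\le\bar P_j$ for $j=1,\dots,J$, where $\bar P_j>0$ and $\mathbf w_j\ge\mathbf 0$ is nonzero. With $\mathbf D=\mathrm{diag}(\beta_1/G_{11},\dots,\beta_L/G_{LL})$, put

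$$\mathbf A=\mathbf D\mathbf F,\quad \mathbf b=\mathbf D\mathbf n,\quad \mathbf c_j=\mathbf w_j/\bar P_j,\quad \mathbf B_j=\mathbf A+\mathbf b\mathbf c_j^{\mathsf T},\quad \rho_j=\rho(\mathbf B_j).\tag{2}$$

The weighted SIR of stream $l$ is $\mathsf{SIR}_l(\mathbf p)/\beta_l=p_l/(\mathbf A\mathbf p+\mathbf b)_l$, so the downlink problem is

$$\mathcal S^{\mathsf{DL}}=\sup\Big\{\min_l\frac{p_l}{(\mathbf A\mathbf p+\mathbf b)_l}\;:\;\mathbf p>\mathbf 0,\ \ \mathbf c_j^{\mathsf T}\mathbf p\le1\text{ for all }j\Big\}.\tag{3}$$

We assume throughout that

$$\textstyle\sum_j\mathbf w_j>\mathbf 0\quad\text{or}\quad\mathbf F\text{ is irreducible}.\tag{4}$$

The first alternative is implicit in [1], since it is the condition for [1, (38)] to define a norm. The second allows streams that enter no constraint.

## III. Identity for a Single Power Constraint

Let $\mathbf y_j$ be a left Perron vector of $\mathbf B_j$. Since $\mathbf b>\mathbf 0$, we may scale it so that $\mathbf y_j^{\mathsf T}\mathbf b=1$. Its eigenvalue equation then reads $\mathbf y_j^{\mathsf T}\mathbf A+\mathbf c_j^{\mathsf T}=\rho_j\mathbf y_j^{\mathsf T}$. This proves the following.

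**Lemma 1:** For each $j$, there is a vector $\mathbf y_j\ge\mathbf 0$ with $\mathbf y_j^{\mathsf T}\mathbf b=1$ and

$$\mathbf c_j^{\mathsf T}=\mathbf y_j^{\mathsf T}(\rho_j\mathbf I-\mathbf A).\tag{5}$$

## IV. Multiple Power Constraints

### A. Closed-Form Solution and Duality

We now prove the main theorem of [1].

**Theorem 1:** Let $k$ be any index maximizing $\rho_j$, and let $\mathbf x$ be any right Perron vector of $\mathbf B_k$. Then $\rho_k>0$, $\mathbf w_k^{\mathsf T}\mathbf x>0$, and the optimal value and an optimal solution of (3) are

$$\mathcal S^{\mathsf{DL}}=\frac1{\rho_k},\qquad \mathbf p^*=\frac{\mathbf x}{\mathbf c_k^{\mathsf T}\mathbf x}=\frac{\bar P_k}{\mathbf w_k^{\mathsf T}\mathbf x}\,\mathbf x.\tag{6}$$

All weighted SIRs are equal at $\mathbf p^*$.

*Proof:* Multiply (5) by $\mathbf x$ and substitute $\mathbf A\mathbf x=\rho_k\mathbf x-(\mathbf c_k^{\mathsf T}\mathbf x)\mathbf b$. For every $j$, this gives

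$$\mathbf c_j^{\mathsf T}\mathbf x=\mathbf c_k^{\mathsf T}\mathbf x-(\rho_k-\rho_j)\,\mathbf y_j^{\mathsf T}\mathbf x\;\le\;\mathbf c_k^{\mathsf T}\mathbf x.\tag{7}$$

By (4), either $\sum_j\mathbf c_j>\mathbf 0$ or $\mathbf x>\mathbf 0$, so the left side is positive for some $j$. Hence $\mathbf c_k^{\mathsf T}\mathbf x>0$, and $\mathbf p^*$ satisfies all $J$ power constraints. Its eigenvalue equation is

$$\rho_k\mathbf p^*=\mathbf A\mathbf p^*+\mathbf b>\mathbf 0.\tag{8}$$

Thus $\rho_k>0$, $\mathbf p^*>\mathbf 0$, and every weighted SIR at $\mathbf p^*$ equals $1/\rho_k$.

If every weighted SIR at some $\mathbf p>\mathbf 0$ exceeds $1/\rho_k$, then $(\rho_k\mathbf I-\mathbf A)\mathbf p>\mathbf b$. By (5),

$$\mathbf c_k^{\mathsf T}\mathbf p=\mathbf y_k^{\mathsf T}(\rho_k\mathbf I-\mathbf A)\mathbf p>\mathbf y_k^{\mathsf T}\mathbf b=1,\tag{9}$$

so $\mathbf p$ is infeasible. □

*Remark 1:* The inequality in (7) is the dual-pair property of Blondel, Ninove and Van Dooren [5]. The idea of comparing the rank-one perturbations $\mathbf B_j$ through the numbers $\mathbf c_j^{\mathsf T}\mathbf x$ is theirs. Pairing left and right eigenvectors is a standard device, and it appears for one constraint in [1, (16)-(18)], after the KKT conditions have been derived. Our contribution is to observe that (5) alone settles both halves of the optimization problem, so that nothing has to be known about an optimizer in advance, not even its existence.

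The next statement makes precise the sense in which $\mathbf p^*$ is *the* solution. Uniqueness under irreducibility appears in [4], and it can fail otherwise (see Section V).

**Corollary 1:** Every optimal solution $\mathbf p$ of (3) satisfies $\mathbf p\ge\mathbf p^*$. In particular, $\mathbf p^*$ does not depend on the choice of $k$ or $\mathbf x$. If $\mathbf B_k$ is irreducible, as it is when $\mathbf F$ is irreducible or $\mathbf w_k>\mathbf 0$, then $\mathbf p^*$ is the only optimal solution.

*Proof:* See Appendix A.

We turn to duality. Let $\mathcal S_j^{\mathsf{DL}}$ be the supremum in (3) when only the $j$th power constraint is kept. The dual uplink problem of [1] is

$$\mathcal S_j^{\mathsf{UL}}=\sup\Big\{\min_l\frac{q_l}{(\mathbf D(\mathbf F^{\mathsf T}\mathbf q+\mathbf w_j))_l}\;:\;\mathbf q>\mathbf 0,\ \ \mathbf n^{\mathsf T}\mathbf q\le\bar P_j\Big\},\tag{10}$$

where a ratio with zero denominator is $+\infty$. Theorem 1 yields the equalities of optimal values in [1, Theorems 1 and 3].

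**Theorem 2:** For every $j$, $\mathcal S_j^{\mathsf{DL}}=\mathcal S_j^{\mathsf{UL}}=1/\rho_j$. Consequently,

$$\mathcal S^{\mathsf{DL}}=\min_j\mathcal S_j^{\mathsf{DL}}=\min_j\mathcal S_j^{\mathsf{UL}}.\tag{11}$$

*Proof:* See Appendix B.

*Remark 2:* With $\mathbf q=\bar P_j\mathbf D\mathbf y_j$, Lemma 1 becomes $\mathbf n^{\mathsf T}\mathbf q=\bar P_j$ and $\rho_j\mathbf q=\mathbf D(\mathbf F^{\mathsf T}\mathbf q+\mathbf w_j)$. The certificates used in Theorem 1 are therefore rescaled dual uplink powers.

### B. Convergence of Coordinated Power Control

Write $f(\mathbf p)=\mathbf A\mathbf p+\mathbf b$ and $N(\mathbf p)=\max_j\mathbf c_j^{\mathsf T}\mathbf p$. The two steps of [1, Algorithm 1] combine into the update

$$\mathbf p^{(t+1)}=\frac{f(\mathbf p^{(t)})}{N(f(\mathbf p^{(t)}))}.\tag{12}$$

In [1, Theorem 4], convergence is deduced from Krause's concave Perron-Frobenius theorem [10]. Once (8) is known, a direct estimate suffices. Define

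$$\theta=\max_l\frac{(\mathbf F\mathbf p^*)_l}{(\mathbf F\mathbf p^*+\mathbf n)_l}<1,\qquad \Delta(\mathbf p)=\frac{\max_l p_l/p_l^*}{\min_l p_l/p_l^*}-1.\tag{13}$$

Thus $\theta$ is the largest ratio of interference to interference plus noise at $\mathbf p^*$.

**Theorem 3:** For every $\mathbf p^{(0)}>\mathbf 0$ and $t\ge1$,

$$\max_l\big|p_l^{(t)}/p_l^*-1\big|\le\theta^{\,t-1}\Delta(\mathbf p^{(1)}).\tag{14}$$

The minimum weighted SIR is nondecreasing from $t=1$ on, and from $t=0$ on if $\mathbf p^{(0)}$ is feasible.

*Proof:* See Appendix C.

## V. Examples in a Two-Stream System

Three examples show the limits of the statements above. In each, $L=2$ and $\mathbf A=a\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

First, let $a=0$ and $\mathbf b=(1,1/2)^{\mathsf T}$, with constraints $p_1\le1$ and $p_2\le1$. Every vector $(1,s)^{\mathsf T}$ with $1/2\le s\le1$ is optimal. Without irreducibility, an optimizer thus need not be unique or have equal weighted SIRs. The proof of Theorem 1 uses neither property.

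Next, let $0<a<1$ and $\mathbf b=(1-a)\mathbf 1$, with the single constraint $p_1+p_2\le2$. Then $\mathbf p^*=\mathbf 1$ and $\theta=a$. The update (12) maps $(1+e,1-e)^{\mathsf T}$ to $(1-ae,1+ae)^{\mathsf T}$, so the rate $\theta$ is attained.

Finally, let $a=1$ and $\mathbf b=(2,1)^{\mathsf T}$, with constraints $p_1\le1$ and $p_2\le1$. The update maps $(1,1)^{\mathsf T}$ to $(1,2/3)^{\mathsf T}$. Both vectors have minimum weighted SIR $1/3$, whereas the optimal value is $1/(1+\sqrt3)$. Hence the monotonicity in Theorem 3 cannot be strengthened to the strict increase asserted in [1, Appendix B].

## VI. Conclusion

Under the assumptions of Section II, the closed-form solution of the max-min weighted SIR problem follows from two substitutions into the left eigenvalue equations of the matrices $\mathbf B_j$. One shows that the Perron vector belonging to the largest spectral radius, scaled to its own constraint, satisfies all the others. The other shows that any better power vector violates that constraint. The duality of optimal values and the geometric convergence of coordinated power control then follow without nonlinear Perron-Frobenius theory.

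## Appendix

### A. Proof of Corollary 1

An optimal $\mathbf p$ satisfies $\rho_k\mathbf p\ge\mathbf A\mathbf p+\mathbf b$. Let $m=\min_i p_i/p_i^*$ be attained at $i=l$. By (8),

$$m\rho_kp_l^*=\rho_kp_l\ge m(\mathbf A\mathbf p^*)_l+b_l=m\rho_kp_l^*+(1-m)b_l.\tag{15}$$

Since $b_l>0$, we get $m\ge1$, that is, $\mathbf p\ge\mathbf p^*$. So $\mathbf p^*$ is the least optimal solution, whichever $k$ and $\mathbf x$ are chosen.

If $\mathbf B_k$ is irreducible, then $\mathbf y_k>\mathbf 0$. The vector $\mathbf d=(\rho_k\mathbf I-\mathbf A)\mathbf p-\mathbf b$ is nonnegative, and (5) gives $\mathbf y_k^{\mathsf T}\mathbf d=\mathbf c_k^{\mathsf T}\mathbf p-1\le0$. Hence $\mathbf d=\mathbf 0$, so $\mathbf p$ also satisfies (8). Exchanging $\mathbf p$ and $\mathbf p^*$ in (15) gives $\mathbf p^*\ge\mathbf p$. □

### B. Proof of Theorem 2

Suppose first that $\mathbf w_j>\mathbf 0$. Theorem 1 with one constraint gives $\mathcal S_j^{\mathsf{DL}}=1/\rho_j$. Problem (10) has the same form, with $(\mathbf F,\mathbf n,\mathbf w_j)$ replaced by $(\mathbf F^{\mathsf T},\mathbf w_j,\mathbf n)$. As in [1, Remark 1], its matrix

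$$\mathbf D\big(\mathbf F^{\mathsf T}+\mathbf w_j\mathbf n^{\mathsf T}/\bar P_j\big)=\mathbf D\mathbf B_j^{\mathsf T}\mathbf D^{-1}\tag{16}$$

has spectral radius $\rho_j$. So Theorem 1 also gives $\mathcal S_j^{\mathsf{UL}}=1/\rho_j$.

In general, replace $\mathbf w_j$ by $\mathbf w_j+\varepsilon\mathbf 1$ and let $\varepsilon\downarrow0$. In the downlink, the objective is fixed and continuous. The feasible sets increase to $\{\mathbf p>\mathbf 0:\mathbf w_j^{\mathsf T}\mathbf p<\bar P_j\}$, which is dense in the original feasible set. In the uplink, the feasible set is fixed and the objectives increase pointwise to the original objective. In both cases the suprema converge to the original supremum. The spectral radii converge to $\rho_j$, which is positive because $\mathbf B_j$ has positive trace. This proves the first claim, and (11) follows from (6). □

### C. Proof of Theorem 3

We measure the error projectively, following Birkhoff [11] and Krause [10]: $\log(1+\Delta(\mathbf p))$ is Hilbert's distance from $\mathbf p$ to $\mathbf p^*$. No theorem about that distance is needed.

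Let $\mathbf p=\mathbf p^{(t)}$ and $\mathbf p'=\mathbf p^{(t+1)}$ with $t\ge1$, so that $\mathbf p>\mathbf 0$ and $N(\mathbf p)=N(\mathbf p^*)=1$. Let $m$ and $M$ be the smallest and largest of the ratios $p_l/p_l^*$. Applying the monotone, positively homogeneous function $N$ to $m\mathbf p^*\le\mathbf p\le M\mathbf p^*$ gives $m\le1\le M$.

Since $f(\mathbf p)-f(\mathbf p^*)=\mathbf A(\mathbf p-\mathbf p^*)$ and $\mathbf A\mathbf p^*\le\theta f(\mathbf p^*)$, we have

$$\big(1-\theta(1-m)\big)f(\mathbf p^*)\le f(\mathbf p)\le\big(1+\theta(M-1)\big)f(\mathbf p^*).\tag{17}$$

Now $f(\mathbf p^*)=\rho_k\mathbf p^*$, and $\Delta$ is invariant under scaling. Therefore

$$\Delta(\mathbf p')\le\frac{\theta(M-m)}{1-\theta(1-m)}\le\frac{\theta(M-m)}{m}=\theta\,\Delta(\mathbf p).\tag{18}$$

Together with $|p_l/p_l^*-1|\le M-m\le\Delta(\mathbf p)$, this proves (14).

For monotonicity, we use the scaling argument of [1, Appendix B] with weak inequalities. Let $\mathbf p$ be feasible with minimum weighted SIR $\tau$. Put $s=N(f(\mathbf p))$ and $\mathbf p'=f(\mathbf p)/s$. Then $\tau s\,\mathbf p'=\tau f(\mathbf p)\le\mathbf p$, and applying $N$ gives $\tau s\le1$. Hence

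$$\tau s\,f(\mathbf p')\le f(\tau s\,\mathbf p')\le f(\mathbf p)=s\,\mathbf p'.\tag{19}$$

Dividing by $s$ shows that every weighted SIR at $\mathbf p'$ is at least $\tau$. □
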